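# FedAPM under Arbitrary Client Participation: Global Convergence and Sharp Penalty Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAPM is an ADMM method for federated learning in which clients share one part of a model and personalize the rest. Zhu et al. studied its convergence under the Kurdyka–Łojasiewicz (KŁ) property. Their argument needs every client in every round, and other nonconvex analyses need bounded absences or random sampling. We show that no participation assumption is needed when the personalized subproblems satisfy a Polyak–Łojasiewicz inequality and the penalty exceeds a threshold that does not depend on the schedule. Suppose that there are $m$ clients whose weighted losses, minimized over the personalized parameters, are $\mu$-weakly convex. If $\rho>(m-1)\mu$, the unmodified inexact method has finite length for every selection sequence, with KŁ rates measured in epochs. If $\rho>(m-2)\mu/2$, the shared models at the ends of epochs still converge, and the gradients there vanish. Counterexamples show that neither threshold can be lowered and that the condition on the personalized subproblems cannot be dropped.

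## 1 Introduction

In federated learning (FL), a server trains a model with clients that keep their data private. Partial model personalization handles differences between clients by giving client $i$ its own parameters $v_i$ next to the shared parameters $u$. Zhu et al. [1] proposed FedAPM, which trains such models by an inexact alternating direction method of multipliers (ADMM). Their main results, Theorems 2 and 3 of [1], state that the whole sequence converges to a stationary point for smooth, coercive losses that are analytic or semialgebraic. The rate is determined by a KŁ exponent.

A server, however, has little control over which devices are available. The proof of the relative error bound in [1] applies the local optimality conditions to all clients in each round, so it covers only full participation. The other nonconvex results that we know require every client to appear within a fixed window, or impose a probabilistic selection rule. We ask what happens when the selection is arbitrary, possibly adversarial, with absences of any length.

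Our main contribution is to show that ADMM tolerates such schedules. The stored message of an absent client holds the shared model in place. If the penalty $\rho$ outweighs the negative curvature of the other clients, then the distance they travel during the absence is controlled by the decrease of the Lyapunov function, however long the absence lasts.

The result applies to *regular* clients (Definition 2), which include those with a strongly convex personalized head on a nonconvex shared model. For $m$ regular clients with weak convexity modulus $\mu$, and under a standard descent condition on the parameters, there are three regimes.

| Penalty | Behavior when each client returns infinitely often |
|---|---|
| $\rho>(m-1)\mu$ | The whole sequence converges to a stationary point, with KŁ rates. |
| $(m-2)\mu/2<\rho<(m-1)\mu$ | At epoch ends, the shared model converges and the gradient vanishes. The whole sequence may fail to converge. |
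| $\rho\le(m-2)\mu/2$ | The gradient at epoch ends may stay bounded away from zero. |

Clients that are not regular are also covered, provided that they are selected a bounded number of times per epoch, or that selection is random. We thereby recover the convergence theorem and the linear and sublinear rates of [1], under a weaker parameter condition and with partial participation. Our rates hold for the iterates and use the exponent of the objective itself.

## 2 Related Work

**ADMM with partial participation.** Hong, Luo and Razaviyayn [2] proved stationarity of accumulation points for nonconvex consensus ADMM under random or essentially cyclic selection. Zhou and Li [3] introduced the tolerance rule and the form of Lyapunov function used in [1] and here. They require all clients to appear in each window of $s_0$ rounds, and they obtain whole-sequence convergence when an accumulation point is isolated. The inertial method of [4] also uses a fixed window. Lin et al. [5] obtain ADMM rates from the KŁ exponent of the original objective when all blocks are updated.

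**Block methods under the KŁ property.** Latafat, Themelis and Patrinos [6] proved whole-sequence convergence of block and Finito/MISO methods under essentially cyclic selection. Recent work [7, 8] proves almost sure convergence under random selection. Theorem 2(b) is a FedAPM counterpart of these results, included for completeness. Our main results use neither windows nor randomness.

**Arbitrary update orders.** Mishchenko et al. [9] obtained delay-independent stepsizes and rates in epochs for convex distributed problems, and we use their way of measuring time. Our induction on the number of active clients follows an idea used for unrestricted products of projections [10]. Powell [11] showed that nonconvex coordinate minimization can cycle. Grippo and Sciandrone [12] excluded nonstationary cycling through a generalized convexity condition on all but two blocks, and Theorem 1 has a similar "all but two" form. To our knowledge, convergence of nonconvex federated ADMM for every schedule is new even without personalization, as are the two thresholds.

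## 3 Preliminaries

### 3.1 Notations

There are $m\ge2$ clients, with weights $\alpha_i>0$ summing to one. We write $[m]=\{1,\dots,m\}$ and $s_\pm=\max\{\pm s,0\}$. Norms are Euclidean. The set of clients selected in round $t$ is $\mathcal S^t$, and $[s,t)$ denotes the rounds $s,\dots,t-1$.

The letter $C$ denotes a constant that may change from line to line. Except where the KŁ inequality is used, it is independent of the schedule and of the initial point.

### 3.2 Epochs

**Definition 1 (Epoch).** Set $t_0=0$. Let $t_{k+1}$ be the least $t$ such that every client is selected in $[t_k,t)$. The $k$-th epoch is $[t_k,t_{k+1})$. If no such $t$ exists, the last epoch is $[t_k,\infty)$.

There are infinitely many epochs exactly when every client is selected infinitely often. The algorithm makes no use of epochs.

## 4 The FedAPM Method

### 4.1 Problem Formulation

Write $h_i=\alpha_if_i$ and $V=(v_i)_i$. The problem is
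$$\min_{V,u}\ f(V,u):=\sum_{i=1}^m h_i(v_i,u).$$
With local copies $U=(u_i)_i$ and multipliers $\Pi=(\pi_i)_i$, the augmented Lagrangian is $\mathcal L=\sum_i\mathcal L_i$, where
$$\mathcal L_i=h_i(v_i,u_i)+\langle\pi_i,u_i-u\rangle+\tfrac\rho2\|u_i-u\|^2 .$$

### 4.2 Stationary Points

A point $\mathcal P=(V,U,\Pi,u)$ is *stationary* if $\sum_i\pi_i=0$ and, for all $i$,
$$u_i=u,\qquad \nabla_vh_i(v_i,u_i)=0,\qquad \nabla_uh_i(v_i,u_i)+\pi_i=0.$$
These conditions imply $\nabla f(V,u)=0$.

### 4.3 Algorithm

We use the method as analyzed in [1]. Fix $\rho,\sigma_i>0$ and $\nu\in(0,1)$. In round $t$, the server forms
$$u^t=\frac1m\sum_{i=1}^m z_i^t,\qquad z_i^t=u_i^t+\pi_i^t/\rho. \tag{1}$$
Each $i\in\mathcal S^t$ chooses a tolerance $0\le\xi_i^{t+1}\le\nu\xi_i^t$ and updates its variables so that
$$
\begin{aligned}
&v_i^{t+1}\in\operatorname{argmin}_v\ h_i(v,u_i^t)+\tfrac{\sigma_i}2\|v-v_i^t\|^2,\\
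&\|\nabla_uh_i(v_i^{t+1},u_i^{t+1})+\pi_i^t+\rho(u_i^{t+1}-u^t)\|^2\le\xi_i^{t+1},\\
&\pi_i^{t+1}=\pi_i^t+\rho(u_i^{t+1}-u^t).
\end{aligned}
$$
The other clients keep their variables and tolerances.

Put $e_i^t=\nabla_uh_i(v_i^t,u_i^t)+\pi_i^t$. Enlarging $\xi_i^0$ does not change the run, so we may assume that $\|e_i^t\|^2\le\xi_i^t$ for all $i$ and $t$.

### 4.4 Discussions

While client $j$ is absent, its term in $\mathcal L$ equals $\frac\rho2\|u-z_j\|^2$ plus a constant. We call such a client an *anchor*. The active clients are then solving a proximal problem centered at the anchors' messages. For large $\rho$, this problem is strongly convex in $u$ after minimization over the personalized parameters. Nonconvexity thus matters only from one epoch to the next, and there the KŁ inequality controls it.

## 5 Convergence Analysis

The proofs for this section are in Appendix A.

### 5.1 Main Assumptions

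**Assumption 1 (KŁ exponent).** At each stationary point $\bar x$ of $f$, there is $\theta\in[1/2,1)$ such that $|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|$ near $\bar x$.

**Assumption 2 (Lipschitz gradients).** Each $f_i$ is $C^1$. The map $\nabla_vf_i$ is $L_v$-Lipschitz in $v$ and $L_{vu}$-Lipschitz in $u$. The map $\nabla_uf_i$ is $L_u$-Lipschitz in $u$ and $L_{uv}$-Lipschitz in $v$.

**Assumption 3 (Coercivity).** Each $f_i$ is bounded below, and $f$ is coercive.

The hypotheses of [1] imply all three assumptions, because every $C^1$ subanalytic function satisfies Assumption 1 [13].

Put $\ell_i=\alpha_iL_u$ and $\kappa_i=\alpha_iL_{uv}$. Our descent condition is
$$\rho>\ell_i,\qquad \frac{2\ell_i^2}{\rho-\ell_i}+\frac{2\kappa_i^2}{\sigma_i}<\rho\qquad(i\in[m]). \tag{2}$$
The conditions in [1] include $3\max\{\ell_i,\kappa_i\}\le\rho\le15\sigma_i/8$, which makes the sum in (2) at most $3\rho/4$. **Assumptions 1–3 and condition (2) are in force throughout this section.**

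**Definition 2 (Regular client).** Client $i$ is *regular* if $f_i(\cdot,u)$ attains its minimum for every $u$ and, for some $c>0$,
$$\|\nabla_vf_i(v,u)\|^2\ge2c\,\bigl(f_i(v,u)-\min f_i(\cdot,u)\bigr)\quad\text{for all }v,u. \tag{3}$$
Its *value function* is $\varphi_i(u)=\min_vh_i(v,u)$. We let $\mu_i\ge0$ be any number for which $\varphi_i+\frac{\mu_i}2\|\cdot\|^2$ is convex.

A client is regular if $f_i$ is strongly convex in $v$, as for a linear head with a convex loss and weight decay. A client without personalized parameters is also regular. By Lemma 5, one can always take
$$\mu_i=\alpha_i\bigl(L_u+L_{vu}^2/c\bigr). \tag{4}$$

**Assumption 4 (Participation).** There are a set $\mathcal G$ of regular clients and a number $B$ such that each client outside $\mathcal G$ is selected at most $B$ times in each epoch.

If all clients are regular, then $\mathcal G=[m]$ makes this assumption hold for every schedule. For general losses, $\mathcal G=\emptyset$ covers full participation and bounded windows. Define
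$$M_1=\max_{j\in[m]}\sum_{i\in\mathcal G\setminus\{j\}}\mu_i,\qquad M_2=\max_{j\ne l}\sum_{i\in\mathcal G\setminus\{j,l\}}\mu_i .$$

### 5.2 Global Convergence

For a sufficiently large constant $A$, define the Lyapunov function and the residuals by
$$\Phi_t=\mathcal L(\mathcal P^t)+A\sum_i\xi_i^t,$$
$$(R_i^t)^2=\|\nabla_vh_i(v_i^t,u_i^t)\|^2+\|u_i^t-u^t\|^2+\xi_i^t,\qquad (R^t)^2=\sum_i(R_i^t)^2.$$
Let $X^t=(\mathcal P^t,\sqrt{\xi_1^t},\dots,\sqrt{\xi_m^t})$, and let $\Lambda(s,t)=\sum_{\tau=s}^{t-1}\|X^{\tau+1}-X^\tau\|$ be the path length.

**Lemma 1 (Sufficient Descent).** For every schedule, $\{\mathcal P^t\}$ is bounded, $\Phi_t\ge f(V^t,u^t)$, and
$$\Lambda(t,t+1)^2+\sum_{i\in\mathcal S^t}(R_i^t)^2\le C(\Phi_t-\Phi_{t+1}).$$

In particular, $\Phi_t$ decreases to a finite limit $\Phi_\infty$. Summing the lemma gives only $\Lambda(s,t)^2\le C(t-s)(\Phi_s-\Phi_t)$, which deteriorates with the length of an absence. The next lemma removes the factor $t-s$.

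**Lemma 2 (Anchoring).** Let Assumption 4 hold, let $r\in\{1,2\}$, and suppose that $r\rho>M_r$. If $[s,t)$ lies in one epoch and at least $r$ clients are never selected in it, then
$$\Lambda(s,t)^2\le C(\Phi_s-\Phi_t).$$

**Lemma 3 (Relative Error).** Let Assumption 4 hold and suppose that $2\rho>M_2$. Then every finite epoch satisfies
$$(R^{t_{k+1}})^2\le C(\Phi_{t_k}-\Phi_{t_{k+1}}).$$

We first consider the iterates at the ends of epochs.

**Theorem 1.** Let Assumption 4 hold, let $2\rho>M_2$, and let every client be selected infinitely often.

a) With $C$ independent of the schedule,
$$\sum_{k\ge1}\|\nabla f(V^{t_k},u^{t_k})\|^2\le C(\Phi_0-\inf f).$$

b) We have $\sum_k\|u^{t_{k+1}}-u^{t_k}\|<\infty$. Hence $u^{t_k}$ converges to some $u^\infty$, and every accumulation point of $(V^{t_k},u^{t_k})$ is a stationary point of $f$ with shared model $u^\infty$.

Our main theorem concerns the whole sequence.

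**Theorem 2.**

a) Let Assumption 4 hold and let $\rho>M_1$. Then $\sum_t\|\mathcal P^{t+1}-\mathcal P^t\|<\infty$, so $\mathcal P^t$ converges to some $\mathcal P^\infty$. If every client is selected infinitely often, then $\mathcal P^\infty$ is stationary.

b) Suppose instead that in each round every client is selected with conditional probability at least $p>0$, given the past. Then, almost surely, the sequence has finite length and converges to a stationary point. This part needs neither regularity nor Assumption 4.

By (4), if all clients are regular, then part (a) applies to **every selection sequence** as soon as
$$\rho\ge L_u+L_{vu}^2/c .$$
This bound involves neither the number of clients nor the lengths of their absences. Without personalization, it already follows from the requirement $\rho\ge2L_u$ in [1].

### 5.3 Convergence Rate

**Theorem 3.** In the setting of Theorem 2(a), suppose that every client is selected infinitely often, and let $k$ be the number of epochs completed by time $t$. In the setting of Theorem 2(b), let $k=t$; the bounds then hold almost surely. Let $\theta$ be a KŁ exponent of $f$ at $(V^\infty,u^\infty)$. Then $\Phi_\infty=f(V^\infty,u^\infty)$, and the following hold.

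a) If $\theta=1/2$, there is $q\in(0,1)$ such that
$$\Phi_t-\Phi_\infty=O(q^{2k}),\qquad\|\mathcal P^t-\mathcal P^\infty\|=O(q^k).$$

b) If $\theta\in(1/2,1)$, then
$$\Phi_t-\Phi_\infty=O\bigl(k^{-\frac1{2\theta-1}}\bigr),\qquad\|\mathcal P^t-\mathcal P^\infty\|=O\bigl(k^{-\frac{1-\theta}{2\theta-1}}\bigr).$$

In the setting of Theorem 1, the same bounds hold for $\Phi_{t_k}-\Phi_\infty$ and $\|u^{t_k}-u^\infty\|$. There, $\theta$ is any exponent valid at all accumulation points of $(V^{t_k},u^{t_k})$.

Up to constants, an epoch of any length and order therefore achieves the rate of one round of full participation. The linear bound in [1] contains an additive tolerance term that does not vanish as $t\to\infty$, whereas part (a) has no such term.

## 6 Counterexamples

If $\mathcal G=[m]$ and all $\mu_i$ equal $\mu$, then $M_1=(m-1)\mu$ and $M_2=(m-2)\mu$. The next theorem, proved in Appendix B, shows that these values cannot be reduced.

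**Theorem 4.** Fix $\rho,\mu>0$. In each case below, there are a problem satisfying Assumptions 1–3 and (2), and a run selecting every client infinitely often, with the stated properties.

a) If $m\ge4$ and $\rho<(m-1)\mu$: all clients are regular with $\mu_i=\mu$, all subproblems are solved exactly, and $u^t$ does not converge.

b) If $m\ge3$ and $2\rho\le(m-2)\mu$: the properties in (a) hold with piecewise quadratic losses, and also $\inf_{k\ge1}\|\nabla f(V^{t_k},u^{t_k})\|>0$.

c) For $m=3$: the losses are semialgebraic, all value functions are convex, only client 1 violates (3), and $v_1^t$ does not converge.

Examples (b) and (c) satisfy all the hypotheses of [1] on the losses and parameters. Those hypotheses alone therefore cannot give convergence for every selection sequence.

## 7 Conclusions and Future Work

For regular clients, a penalty above an explicit threshold replaces all assumptions on participation in the convergence theory of FedAPM. Three questions remain.

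- We do not settle whole-sequence convergence at the boundary $\rho=M_1$.
- The example in Theorem 4(a) has exponent $1/2$ but is not semialgebraic. For semialgebraic losses, we locate the whole-sequence threshold only between $(m-2)\mu/2$ and $(m-1)\mu$.
- The constant from the induction in Lemma 2 grows rapidly with $m$, and we have not determined its true order.

## Appendix A. Convergence

### A.1 Some Useful Properties

The server step (1) and Assumption 2 give, respectively,
$$\sum_i\bigl(\pi_i^t+\rho(u_i^t-u^t)\bigr)=0, \tag{5}$$
$$|R_i^t-R_i^s|\le C\Lambda(s,t)\qquad(s\le t). \tag{6}$$

**Lemma 4.** Let $A\ge\max_i1/(\rho-\ell_i)$. At every iterate, $\|\nabla f(V,u)\|\le CR$ and
$$h_i(v_i,u)+\tfrac{\rho-\ell_i}4\|u_i-u\|^2\le\mathcal L_i+A\xi_i\le h_i(v_i,u)+CR_i^2 .$$

*Proof.* Substituting $\pi_i=e_i-\nabla_uh_i(v_i,u_i)$ gives
$$\mathcal L_i=\bigl[h_i(v_i,u_i)+\langle\nabla_uh_i(v_i,u_i),u-u_i\rangle\bigr]+\langle e_i,u_i-u\rangle+\tfrac\rho2\|u_i-u\|^2 .$$
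The bracket differs from $h_i(v_i,u)$ by at most $\frac{\ell_i}2\|u_i-u\|^2$. Also,
$$|\langle e_i,u_i-u\rangle|\le\frac{\xi_i}{\rho-\ell_i}+\frac{\rho-\ell_i}4\|u_i-u\|^2.$$
These facts give the two-sided bound.

By Assumption 2, both $\nabla_vh_i(v_i,u)$ and $\nabla_uh_i(v_i,u)+\pi_i+\rho(u_i-u)$ have norm at most $CR_i$. Summing the latter over $i$ and using (5) gives the gradient bound. ∎

The next facts about value functions are standard; compare [15].

**Lemma 5.** For a regular client, the choice (4) is valid, $\varphi_i$ is differentiable, and
$$\|\nabla\varphi_i(u)-\nabla_uh_i(v,u)\|\le C\|\nabla_vh_i(v,u)\|.$$

*Proof.* Let $v^*$ minimize $h_i(\cdot,u)$. By (3) and Assumption 2, every $u'$ satisfies
$$
\begin{aligned}
\varphi_i(u')&\ge h_i(v^*,u')-\frac{\|\nabla_vh_i(v^*,u')\|^2}{2\alpha_ic}\\
&\ge\varphi_i(u)+\langle\nabla_uh_i(v^*,u),u'-u\rangle-\frac{\alpha_i(L_u+L_{vu}^2/c)}2\|u'-u\|^2 .
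\end{aligned}
$$
With $\mu_i$ as in (4), the function $\varphi_i+\frac{\mu_i}2\|\cdot\|^2$ thus has a supporting affine function at every point, so it is convex. Since also $\varphi_i\le h_i(v^*,\cdot)$, with equality at $u$, the function $\varphi_i$ is differentiable and $\nabla\varphi_i(u)=\nabla_uh_i(v^*,u)$.

Inequality (3) implies that the distance from $v$ to the set of minimizers is at most $\|\nabla_vf_i(v,u)\|/c$ [14]. Taking $v^*$ nearest to $v$ proves the last claim. ∎

We also use a standard estimate for sequences; compare [16].

**Lemma 6.** Let $F_k$ be nonincreasing with limit zero.

a) Suppose that $F_{k+1}^{2\theta}\le C(F_k-F_{k+1})$ for large $k$. If $\theta=1/2$, then $F_k=O(q^{2k})$ for some $q<1$. If $\theta\in(1/2,1)$, then $F_k=O(k^{-1/(2\theta-1)})$.

b) These two bounds on $F_k$ imply, respectively, that $\sum_{j\ge k}\sqrt{F_j-F_{j+1}}$ is $O(q^k)$ or $O(k^{-(1-\theta)/(2\theta-1)})$.

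*Proof.* The case $\theta=1/2$ is immediate. Let $\theta>1/2$, and assume that all $F_k$ are positive, since otherwise there is nothing to prove. If $F_{k+1}\ge F_k/2$, then
$$F_{k+1}^{1-2\theta}-F_k^{1-2\theta}\ge(2\theta-1)F_k^{-2\theta}(F_k-F_{k+1})\ge(2\theta-1)4^{-\theta}/C.$$
Otherwise, the same difference is at least $(2^{2\theta-1}-1)F_0^{1-2\theta}$. Summing proves (a).

For (b), the Cauchy–Schwarz inequality gives $\sum_{j=k}^{2k-1}\sqrt{F_j-F_{j+1}}\le\sqrt{kF_k}$. Sum this bound over $k,2k,4k,\dots$. ∎

### A.2 Sufficient Descent

*Proof of Lemma 1.* Fix $i\in\mathcal S^t$, and put $x=\|u_i^{t+1}-u_i^t\|$, $y=\|v_i^{t+1}-v_i^t\|$ and $\xi=\xi_i^t$. Since $\pi_i=e_i-\nabla_uh_i(v_i,u_i)$,
$$\|\pi_i^{t+1}-\pi_i^t\|\le\ell_ix+\kappa_iy+2\sqrt\xi. \tag{7}$$
The three local updates change $\mathcal L_i$ as follows.

- The $v_i$-update changes it by at most $-\sigma_iy^2/2$.
- The $u_i$-update changes it by at most $x\sqrt\xi-(\rho-\ell_i)x^2/2$, because $\mathcal L_i$ is $(\rho-\ell_i)$-strongly convex in $u_i$.
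- The dual update changes it by $\|\pi_i^{t+1}-\pi_i^t\|^2/\rho$.

Let $W=(\rho-\ell_i)x^2/2+\sigma_iy^2/2$. By the Cauchy–Schwarz inequality and (2), $(\ell_ix+\kappa_iy)^2/\rho\le\vartheta W$ for some $\vartheta<1$. By Young's inequality, the total change is at most $-(1-\vartheta)W/2+C_0\xi$ for a constant $C_0$.

Choose $A\ge(C_0+1)/(1-\nu)$, also large enough for Lemma 4. The server step minimizes $\mathcal L$ in $u$. Hence $\Phi_t-\Phi_{t+1}$ is at least a positive multiple of the sum of $x^2+y^2+\xi$ over the selected clients.

By (7) and (1), this sum controls $\Lambda(t,t+1)^2$. It also controls $(R_i^t)^2$ for $i\in\mathcal S^t$, because the optimality of $v_i^{t+1}$ and the dual update give
$$\|\nabla_vh_i(v_i^t,u_i^t)\|\le(\sigma_i+\alpha_iL_v)y,\qquad\|u_i^t-u^t\|\le x+\|\pi_i^{t+1}-\pi_i^t\|/\rho .$$

Finally, Lemma 4 gives
$$f(V^t,u^t)+\sum_i\tfrac{\rho-\ell_i}4\|u_i^t-u^t\|^2\le\Phi_t\le\Phi_0.$$
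By coercivity, $V^t$, $u^t$ and $U^t$ are bounded. So are the multipliers $\pi_i^t=e_i^t-\nabla_uh_i(v_i^t,u_i^t)$. ∎

### A.3 Anchoring

Call a set $J\subseteq\mathcal G$ *anchored* if $\sum_{i\in J}\mu_i<(m-|J|)\rho$. Every subset of an anchored set is anchored.

**Lemma 7.** If $J$ is anchored and only clients of $J$ are selected in $[s,t)$, then
$$\Phi_s-\Phi_t\le C\sum_{i\in J}(R_i^s)^2 .$$

*Proof.* The clients outside $J$ do not change during $[s,t)$. Their terms define a fixed quadratic function of the shared model,
$$Q(u)=\sum_{i\notin J}\bigl(\mathcal L_i(v_i^s,u_i^s,\pi_i^s,u)+A\xi_i^s\bigr),$$
with Hessian $(m-|J|)\rho I$. Since $J$ is anchored, $\Psi=Q+\sum_{i\in J}\varphi_i$ is strongly convex. The lower bound in Lemma 4 gives
$$\Phi_t\ge\Psi(u^t)\ge\min\Psi\ge\Psi(u^s)-C\|\nabla\Psi(u^s)\|^2 .$$

For $i\in J$, we have $\|\nabla_vh_i(v_i^s,u^s)\|\le CR_i^s$. The upper bound in Lemma 4 and inequality (3) therefore give
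$$\Phi_s\le\Psi(u^s)+C\sum_{i\in J}(R_i^s)^2 .$$

By (5),
$$\nabla\Psi(u^s)=\sum_{i\in J}\bigl(\nabla\varphi_i(u^s)+\pi_i^s+\rho(u_i^s-u^s)\bigr).$$
Lemma 5 lets us replace $\nabla\varphi_i(u^s)$ by $\nabla_uh_i(v_i^s,u^s)$ with an error of at most $CR_i^s$. As in the proof of Lemma 4, the resulting summand has norm at most $CR_i^s$. Combining the three displays proves the claim. ∎

*Proof of Lemma 2.* We first show that if the set $J$ of clients selected in an interval $[s,t)$ is anchored, then
$$\Lambda(s,t)\le C_{|J|}\sqrt{\Phi_s-\Phi_t}. \tag{8}$$
We use induction on $|J|$. If $J$ is empty, nothing moves.

Otherwise, put $s_0=s$. As long as possible, let $[s_n,s_{n+1})$ be the shortest subinterval of $[s,t)$ that starts at $s_n$ and in which every client of $J$ is selected. This leaves a final piece $[s_N,t)$, possibly empty, that misses a client of $J$. Put
$$s_{N+1}=t,\qquad D_n=\Phi_{s_n}-\Phi_{s_{n+1}},\qquad T_n=\Phi_{s_n}-\Phi_t .$$

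The final piece involves a proper subset of $J$. So does each other piece once its last round is removed. The induction hypothesis and Lemma 1 give
$$\Lambda(s_n,s_{n+1})\le C\sqrt{D_n}\qquad(0\le n\le N).$$

For $n<N$, each $i\in J$ is selected in some round $\tau\in[s_n,s_{n+1})$. By (6) and Lemma 1,
$$R_i^{s_n}\le R_i^\tau+C\Lambda(s_n,s_{n+1})\le C\sqrt{D_n}.$$
Lemma 7, applied to $[s_n,t)$, now gives $T_n\le KD_n$ for a constant $K>1$. Thus $T_{n+1}\le(1-1/K)T_n$ for $n<N$, and
$$\Lambda(s,t)\le C\sum_{n=0}^N\sqrt{T_n}\le C\sqrt{T_0}\sum_{n\ge0}(1-1/K)^{n/2}.$$
No constant depends on $N$ or on the lengths of the pieces. This proves (8).

Now let $[s,t)$ be as in Lemma 2. At most $mB$ of its rounds select a client outside $\mathcal G$. Removing these rounds leaves at most $mB+1$ intervals. In each interval, the selected set $J$ lies in $\mathcal G$ and misses at least $r$ clients, so
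$$\sum_{i\in J}\mu_i\le M_r<r\rho\le(m-|J|)\rho .$$
Apply (8) to these intervals and Lemma 1 to the removed rounds, and add the bounds. ∎

### A.4 Relative Error

Write $\Delta_k=\Phi_{t_k}-\Phi_{t_{k+1}}$.

*Proof of Lemma 3.* Let $\tau=t_{k+1}-1$. By the minimality of $t_{k+1}$, some client $j$ is selected in round $\tau$ and in no earlier round of the epoch.

Let $s\ge t_k$ be the largest index such that every client is selected in $[s,t_{k+1})$. Then some client $l$ is selected in round $s$ and in no later round of the epoch.

If $s<\tau$, then $j\ne l$, and both clients are absent from the rounds strictly between $s$ and $\tau$. Apply Lemma 2 with $r=2$ to those rounds, and Lemma 1 to rounds $s$ and $\tau$. This gives $\Lambda(s,t_{k+1})\le C\sqrt{\Delta_k}$. If $s=\tau$, Lemma 1 gives the same bound.

Every client is selected in some round of $[s,t_{k+1})$, and its residual in that round is at most $C\sqrt{\Delta_k}$. Inequality (6) carries this bound to time $t_{k+1}$. ∎

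### A.5 Kurdyka–Łojasiewicz Property

**Lemma 8.** Suppose that $\tau_k\to\infty$ and $R^{\tau_k}\to0$. Then the accumulation points of $(V^{\tau_k},u^{\tau_k})$ are stationary, have value $\Phi_\infty$, and have a common exponent $\theta$. For any such $\theta$ and all large $k$,
$$(\Phi_{\tau_k}-\Phi_\infty)^\theta\le CR^{\tau_k}.$$

*Proof.* Stationarity and the value follow from Lemma 4. The accumulation set is compact, so finitely many neighborhoods from Assumption 1 cover it. Exponents may be increased, so the largest of the corresponding exponents is a common one.

For any common exponent $\theta$, such a finite cover gives
$$|f(V^{\tau_k},u^{\tau_k})-\Phi_\infty|^\theta\le CR^{\tau_k}$$
for large $k$. By Lemma 4, $\Phi_{\tau_k}-f(V^{\tau_k},u^{\tau_k})\le C(R^{\tau_k})^2$. Since $2\theta\ge1$, the claim follows. ∎

### A.6 Proof of Theorem 1

Lemmas 3 and 4 give $\|\nabla f(V^{t_{k+1}},u^{t_{k+1}})\|^2\le C\Delta_k$. Summing proves (a).

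Put $F_k=\Phi_{t_k}-\Phi_\infty$. By Lemmas 3 and 8, for large $k$,
$$F_{k+1}^{2\theta}\le C(F_k-F_{k+1}). \tag{9}$$
Lemma 6 then gives $\sum_k\sqrt{\Delta_k}<\infty$.

Let $j$ be a client selected only in the last round of epoch $k\ge1$. Its local model changes at most once during that epoch. By Lemmas 1 and 3,
$$\|u^{t_{k+1}}-u^{t_k}\|\le R_j^{t_{k+1}}+\|u_j^{t_{k+1}}-u_j^{t_k}\|+R_j^{t_k}\le C\bigl(\sqrt{\Delta_k}+\sqrt{\Delta_{k-1}}\bigr). \tag{10}$$
Together with (a), this proves (b). ∎

### A.7 Proof of Theorem 2

a) A finite epoch misses some client until its last round. Lemma 2 with $r=1$ and Lemma 1 give
$$\Lambda(t_k,t_{k+1})\le C\sqrt{\Delta_k}. \tag{11}$$
Suppose that there are infinitely many epochs. Since $\rho>M_1$ implies $2\rho>M_2$, Section A.6 gives $\sum_k\sqrt{\Delta_k}<\infty$, so the length is finite. The limit is stationary by (5) and $R^{t_k}\to0$.

If there is an infinite last epoch $[t_k,\infty)$, then some client is absent from all of it. Lemma 2 gives $\Lambda(t_k,t)^2\le C(\Phi_0-\inf f)$ for every $t\ge t_k$, so the length is again finite.

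b) Call round $t$ *good* if it selects the client with the largest $R_i^t$, breaking ties by index. A similar selection event is used in [8]. Each round is good with conditional probability at least $p$. By the strong law for bounded martingale differences, the $k$-th good round satisfies $\tau_k=O(k)$ almost surely.

Lemma 1 gives $(R^{\tau_k})^2\le C(\Phi_{\tau_k}-\Phi_{\tau_{k+1}})$. By Lemma 8 and monotonicity, $F_k=\Phi_{\tau_k}-\Phi_\infty$ satisfies (9). Since $\tau_k=O(k)$, the bounds of Lemma 6(a) also hold for $\Phi_t-\Phi_\infty$ as a function of $t$, possibly with another $q$.

Lemma 6(b), applied to this sequence, and Lemma 1 give finite length. The limit is stationary because $R^{\tau_k}\to0$. ∎

### A.8 Proof of Theorem 3

Once the sequence converges, Lemma 8 identifies $\Phi_\infty$ and applies with the exponent at the limit.

In the setting of Theorem 2(a), take $t\in[t_k,t_{k+1})$. Then $\Phi_t-\Phi_\infty\le F_k$, and (11) gives
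$$\|\mathcal P^t-\mathcal P^\infty\|\le C\sum_{j\ge k}\sqrt{\Delta_j}.$$
Both rates follow from (9) and Lemma 6.

In the setting of Theorem 2(b), the argument of Section A.7 gives both rates in $t$. In the setting of Theorem 1, use (10) in place of (11). ∎

## Appendix B. Proof of Theorem 4

By scaling the losses, we may take $\rho=\sigma_i=1$. We take $\alpha_i=1/m$ and specify the weighted losses $h_i$. Constants can be added to make them nonnegative.

In the first two examples, a group of identical clients starts in a common state and is always selected together. The other clients are anchors, whose losses are constant in $u$ on the region visited. An anchor with zero multiplier, when selected, moves its local model to $u^t$ and keeps its multiplier zero.

### B.1 One Anchor: Part (a)

**Losses.** Let $n=m-1\ge3$, and write the shared variable as $(x,y)\in\mathbb R^2\times\mathbb R$. There are no personalized parameters. The anchor has zero loss, and each of the $n$ group members has loss $h$, where
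$$n\,h(x,y)=-\tfrac12\|x\|^2+\sum_{r=1}^2(|x_r|-3)_+^2+\tfrac12y^2+P(x,y).$$
We will construct $P\in C^2$ that vanishes for $\|x\|\ge2$ and satisfies $\|\nabla^2P\|\le\eta$. Here $\eta\in(0,1/2)$ is chosen so that $(1+\eta)/n\le\mu$, which is possible because $n\mu>1$.

Then $\nabla h$ is Lipschitz with constant $(1+\eta)/n<1/2$. Hence (2) holds and $\mu_i=\mu$ is admissible. The objective $nh$ is coercive. Its stationary points are nondegenerate:

- For $x\in(-3,3)^2$, the Hessian is within $\eta$ of $\operatorname{diag}(-1,-1,1)$.
- Elsewhere, $P$ vanishes locally and stationarity forces $x_r\in\{0,\pm6\}$.

Assumption 1 therefore holds with $\theta=1/2$.

**Dynamics.** Let $w=(x,y)$ be the group's local model, with multiplier $-\nabla h(w)$, and let $(a,b)$ be the anchor's local model. Write $\Delta$ for the change in one group round. The updates give
$$\Delta\bigl(w+\nabla h(w)\bigr)=u^t-w=-\tfrac1m\bigl(n\nabla h(w)+w-(a,b)\bigr).$$
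The local subproblems are strongly convex, so this equation determines the run. We will have $\partial_yP=0$ and $\|x\|<3/2$ at all iterates. In that case,
$$\Delta y=-\frac n{m^2}(2y-b),\qquad\Delta\Bigl(\frac{n-1}nx+\frac{\nabla_xP}n\Bigr)=-\frac{\nabla_xP-a}m. \tag{12}$$

**Stages.** Start with $w=(a_0,b_0)=(0,1)$. Stage $k$ consists of many group rounds with the anchor at $(a_k,b_k)$, followed by one anchor round.

The stage starts with $y\ge b_k$, and $y$ decreases strictly toward $b_k/2$. We continue at least until $y\le3b_k/4$. The anchor round then gives $b_k/2<b_{k+1}<y$, so the next stage starts in the same way. Thus $2^{-k}\le b_k\le(3/4)^k$, and the first round of stage $k$ lowers $y$ by at least $n2^{-k}/m^2$.

On the range of $y$ spanned by the iterates produced in stage $k$, set $P(x,y)=P_k(x)$. Across the gaps between these ranges, interpolate with a rescaled smooth step that is flat at both ends. Set $P=0$ for $y\ge1$ and for $y\le0$.

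If $\|P_k\|_{C^2}\le\varepsilon8^{-k}$ for all $k$, then the derivatives of $P$ up to order two are $O(\varepsilon2^{-k})$ on the $k$-th gap. For small $\varepsilon$, the function $P$ has the required properties.

**Choice of $P_k$.** Fix a smooth cutoff $\chi$ that equals one for $\|x\|\le3/2$ and is supported in $\|x\|<2$. Choose $\varepsilon'\le\varepsilon$ so that $\|a\|\le\varepsilon'8^{-k}$ implies $\|\chi\langle a,\cdot\rangle\|_{C^2}\le\varepsilon8^{-k}/2$.

Suppose that stage $k$ starts with $\|a_k\|,\|x\|\le\varepsilon'8^{-k}$. Take
$$P_k(x)=\chi(x)\langle a_k,x\rangle+\lambda G(x),$$
with $G$ and $\lambda>0$ to be chosen. For $\lambda=0$, equation (12) gives a first iterate $\bar x$ of norm $O(\varepsilon)<1$.

Choose a smooth simple arc in $\|x\|<3/2$ that starts at $\bar x$, passes through a point of norm greater than one, and ends at a point $\hat x\ne\bar x$ with $\|\hat x\|<\varepsilon'8^{-k-1}$. In a tubular neighborhood of a slightly prolonged arc, let $G$ be minus the arclength coordinate. Cut it off smoothly within $\|x\|<2$. The arc is then a trajectory of $\dot x=-\nabla G(x)$.

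As $\lambda\to0$, the first iterate tends to $\bar x$. The later iterates satisfy
$$\Delta x=-\frac{\lambda n}{m(n-1)}\nabla G(x)+O(\lambda^2).$$
This is Euler's scheme with a second-order local error, so the iterates follow the arc uniformly as $\lambda\to0$. The server's $x$-coordinate differs from the group's by $O(\lambda)$.

End the group rounds when the arc has been traversed. For small $\lambda$, we have $\|P_k\|_{C^2}\le\varepsilon8^{-k}$, the stage ends with $y\le3b_k/4$, and both $x$ and $a_{k+1}$ have norm at most $\varepsilon'8^{-k-1}$. This completes the induction.

In every stage, the server's $x$-coordinate leaves the unit ball and then returns to $a_{k+1}$, which tends to zero. Hence $u^t$ does not converge. ∎

### B.2 Two Anchors: Part (b)

**Losses.** Let $n=m-2$, and let all variables be scalar. For small $\gamma>0$, put $H=\max\{4,8/(n\gamma)\}$ and $D(s)=(|s|-H)_+^2$. The two anchors have loss $\gamma(v^2+D(u))$ and start with $v=0$. Each group member has loss
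$$h(v,u)=\tfrac{n\gamma^2}4v^2-\gamma uv+\gamma\bigl(D(v)+D(u)\bigr).$$
All losses are coercive, piecewise quadratic, and strongly convex in $v$. The function $h+u^2/n$ is jointly convex, so $\mu_i=\mu\ge2/n$ is admissible. All Lipschitz constants are $O(\gamma)$. For small $\gamma$, the parameter conditions of [1] hold, and so does (2).

**Dynamics.** Let $w$ be the group's local model. Its multiplier is $\gamma v$. Put $p=n\gamma v/2$ and $d=w-p$, and let $s$ be the sum of the two anchors' local models. While $D$ is inactive, the server step and a group round read
$$u=p+\Bigl(1-\frac2m\Bigr)d+\frac sm,\qquad p^+=p+\epsilon d,\qquad d^+=\beta d+\frac sm,$$
where
$$\epsilon=\frac{n\gamma^2}{2+n\gamma^2},\qquad\beta=1-\frac2m+\Bigl(\frac2n-1\Bigr)\epsilon .$$

Take $\epsilon\le1/(4m)$, so that $0<\beta\le1-1/m$. Then $d_\infty=s/(m(1-\beta))$ has the sign of $s$, and $|d_\infty|\le|s|$. If $|s|,|d|\le\delta$, then $|d|\le\delta$ persists. After $\tau$ group rounds,
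$$u=u_{\rm start}+\tau\epsilon d_\infty+K(\beta^\tau-1),\qquad|K|\le2\delta. \tag{13}$$

**Schedule.** Fix a small $\delta\le1/4$. Suppose that the anchors are at $r+g$ and $-r$, where $0<g\le\delta$ and $3/2\le r\le2$. Suppose also that $|u+r|\le\delta$ and $|d|\le\delta$. Initially, take $r=2-\delta$, $g=\delta$, $d=0$ and $u=-r$.

Since $s=g>0$, the expression (13) eventually reaches $r$. Let this first happen after $\tau+1$ rounds. Perform only $\tau$ group rounds, and then select the anchor at $r+g$. It moves to $r-g'$, where
$$0<g'\le\epsilon g+2\delta\beta^\tau .$$
By (13), $\tau+1\ge1/(\epsilon g)$. If $\delta$ is small enough, it follows that $2\delta\beta^\tau\le g/4$, and hence $g'\le g/2$.

The anchor round changes $u$ by $(g+g')/m\le\delta$ in absolute value. We are now in the mirror image of the initial situation, with $(r,g)$ replaced by $(r-g',g')$.

The gaps sum to at most $2\delta$, so $r\ge3/2$ throughout and the construction repeats forever. Also $|u|\le3$ and $|p|,|w|\le4$, so $D$ stays inactive.

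Thus $u^t$ is above $1$ infinitely often and below $-1$ infinitely often. Every epoch ends with an anchor round, so $|u^{t_k}|\ge1$. In the compact region where $D$ is inactive, $\nabla f=0$ forces $u=0$. The gradients at epoch ends are therefore bounded away from zero. ∎

### B.3 A Client That Is Not Regular: Part (c)

Let $b(s)=s^2/(1+s^2)$ and $D(u)=(|u|-3)_+^2$. For small $\gamma>0$, set
$$h_1=\gamma\bigl[b(u_+)b(v-1)+b(u_-)b(v+1)+(|v|-1)_+^2+D(u)\bigr],$$
$$h_2=h_3=\gamma\bigl[v^2+D(u)\bigr].$$
These losses are semialgebraic and coercive, and their gradients have Lipschitz constants $O(\gamma)$. All value functions equal $\gamma D$, which is convex.

Suppose that the messages of clients 2 and 3 are $2r$ and $-r$, in either order, with $0<|r|\le1$. Select client 1 repeatedly. By Lemma 1, the run is bounded and $R_1^t\to0$. Each accumulation point therefore satisfies
$$\partial_vh_1(v_1,u)=0,\qquad 2u+\partial_uh_1(v_1,u)=r .$$
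The first equation forces $u=0$ or $v_1=\operatorname{sgn}u$. In both cases $\partial_uh_1=\gamma D'(u)$, so the second equation gives $u=r/2$. Hence $u^t\to r/2$ and $v_1^t\to\operatorname{sgn}r$.

Let $j$ be the client holding $2r$. Its local model will always lie where $D$ vanishes, so $|\pi_j|\le\sqrt{\xi_j}$. Wait until
$$|v_1^t-\operatorname{sgn}r|\le\tfrac12,\qquad|u^t-r/2|\le\tfrac12\sqrt{\xi_j},$$
and then select $j$. A local error $e$ produces the message $u^t-\pi_j+2e$. The choice $e=(r/2-u^t+\pi_j)/2$ makes this message exactly $r/2$, and it satisfies $|e|\le\frac34\sqrt{\xi_j}$. It is therefore admissible with the new tolerance $\frac9{16}\xi_j$. The new local model is $r/2-e$.

Start with $r=1$, zero multipliers and $\xi_2^0=\xi_3^0=1$, so that these local models stay in $[-3,3]$. Each repetition replaces $r$ by $-r/2$ and exchanges the roles of clients 2 and 3. Every client is selected infinitely often, while $v_1^t$ is at least $1/2$ infinitely often and at most $-1/2$ infinitely often. ∎
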